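# Exact Local Minimax Regression on Transient State Occupation Probabilities with Clustered Multistate Process Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate effects on the probability of occupying a transient state are estimated from clustered data by solving a weighted estimating equation at each time point. This approach is valid for non-Markov processes, under any within-cluster dependence, and under informative cluster size (ICS), but it is not known how much information it discards. We determine the exact local asymptotic minimax risk for the entire coefficient function. The result holds at every distribution in the model, with no smoothness or invertibility condition on the dependence structure. The risk is attained by a one-step estimator that gives a single weight to each cluster and has uniformly valid wild bootstrap bands. It does not decrease if the members of a cluster are known to be independent Markov processes given their covariates and the cluster size. The variance of the existing estimator can exceed the optimum by a factor of the order of the cluster size. The usual tangent space bound cannot give these results: we exhibit a progressive process for which that bound is zero and the minimax risk is positive.

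## 1 Introduction

In many multicenter studies the outcome of interest is a state that patients enter and later leave, such as tumor response. Regression on the probability of occupying such a state meets three difficulties. The future of a patient may depend on the whole past, patients of one center are dependent, and the size of a center may be related to its outcomes.

For independent patients, Datta and Satten (2001) showed that occupation probabilities can be estimated without a Markov assumption. Fine, Yan and Kosorok (2004) introduced temporal process regression, in which a generalized linear model holds at each time with unrestricted coefficients. They studied estimators that use one time point at a time, and they identified the optimal member of a class of functional estimating equations.

For clustered data, ICS is handled by within-cluster resampling (Hoffman, Sen and Weinberg, 2001) or by inverse cluster size weighting under working independence (Williamson, Datta and Satten, 2003). Using the within-cluster correlation (Chiang and Lee, 2008) requires further assumptions (Pavlou, Seaman and Copas, 2013). Zhou, Bakoyannis, Zhang and Yiannoutsos (2022) combined the weighting with temporal process regression and obtained a Gaussian limit and simultaneous bands. Their point estimator uses neither the dependence over time nor the dependence within clusters. We know of no lower bound over all estimators for this model, even with independent patients.

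The model is a family of conditional moment restrictions. For a finite-dimensional parameter and nonsingular conditional variance, Chamberlain (1987) proved a local minimax bound by passing to nearby multinomial laws. Hristache and Patilea (2011) allowed finitely many conditioning variables, under extra conditions needed to identify the tangent space. Carrasco and Florens (2000, 2014) and Bennett and Kallus (2023) obtained efficient regularized estimators of finite-dimensional parameters; see Li, Lu and Song (2026) for recent kernel methods. In our problem the parameter is a function, the restrictions form a continuum, and their covariance may be arbitrarily degenerate. The tangent space can then be strictly smaller than the linearized restrictions suggest.

This work finds the exact local minimax risk at every distribution in the model and constructs one estimator that attains it at all of them. The estimator uses regularization, as in the papers just cited, in the form of kernel control variates (Oates, Girolami and Chopin, 2017). The main new argument is the lower bound. We perturb the distribution in a direction that may leave the model, and then restore all the restrictions exactly by adding a vanishing fraction of patients who never change state before they exit. These patients are chosen so that they carry no information in the limit.

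Section 2 gives the model, the estimator and the theorems. Section 3 contains exact efficiency calculations, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Assumptions

We observe $n$ independent clusters $O_1,\dots,O_n$ with common law $P$ over the period $[0,\tau]$. A generic cluster $O$ has $M\ge1$ members. For member $j$, let $W_j(t)$ indicate being at risk and under observation at time $t$. Let $Y_j(t)$ indicate occupation of the transient state $h$, and let $X_j(t)\in\mathbb R^{p+1}$ be the covariate vector, including an intercept. We set $X_j(t)=0$ and $Y_j(t)=0$ when $W_j(t)=0$, so that $W_j$ is the first coordinate of $X_j$. The record $O$ may contain more, such as the other states visited. Write $\mathsf A[g]=M^{-1}\sum_{j=1}^M g_j$ for a within-cluster average.

Let $f$ be the inverse link. The model states that there is a function $\beta=\beta_P$ such that
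$$
E\,m_{t,a}=0,\qquad m_{t,a}=\mathsf A\big[W(t)\,a(X(t))\{Y(t)-f(\beta(t)^TX(t))\}\big],\tag{1}
$$
for every $t\in[0,\tau]$ and every bounded measurable $a$.

The regression model and the missing at random assumption of Zhou et al. (2022), read for a randomly chosen member of a cluster, imply (1). They imply no further restriction on the observed data. Indeed, the latent at-risk indicator may be taken equal to $W_j$, and the missingness assumption is then vacuous.

### 2.2 Estimation

Let $\phi$ be the feature map of the Gaussian kernel, with values in a separable Hilbert space $\mathcal H_0$, so that $\langle\phi(x),\phi(x')\rangle=\exp(-|x-x'|^2)$. Define
$$
u(t,b)=\mathsf A\big[X(t)\{Y(t)-f(b^TX(t))\}\big],\qquad
e(t,b)=\mathsf A\big[W(t)\phi(X(t))\{Y(t)-f(b^TX(t))\}\big].
$$
Let $\mathbb P_n$ denote the average over clusters. The initial estimator $\hat\beta(t)$ solves $\mathbb P_nu(t,b)=0$. It belongs to the class of Zhou et al. (2022), and for the logit link it is the estimator in their simulations. Put
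$$
H(t)=-E\,\partial_bu(t,\beta(t)),\qquad \Gamma(t)=-E\,\partial_be(t,\beta(t)),
$$
$$
\psi(t)=H(t)^{-1}u(t,\beta(t)),\qquad Z(t)=e(t,\beta(t))-\Gamma(t)\psi(t).
$$
Here $\psi$ is the influence function of $\hat\beta$, and $Z$ collects the restrictions that $\hat\beta$ does not use.

Let $\pi$ be the equal mixture of the uniform law on $[0,\tau]$ and the point mass at $\tau$. We regard $Z$ as an element of $\mathcal H=L^2(\pi;\mathcal H_0)$. Replacing $\beta$ by $\hat\beta$ and $E$ by $\mathbb P_n$ gives $\hat\psi_i$ and $\hat Z_i$ for cluster $i$.

**Algorithm 1** (with tuning constant $\lambda>0$).

1. Compute the $n\times n$ matrix $K_{ik}=\langle\hat Z_i,\hat Z_k\rangle_{\mathcal H}$, and put $S=n\lambda(K+n\lambda I)^{-1}$.
2. Put $\tilde\psi_i(t)=\sum_kS_{ik}\hat\psi_k(t)$ and
$$
\tilde\beta(t)=\hat\beta(t)+\mathbb P_n\tilde\psi(t)=\hat\beta(t)+\frac1n\sum_{i=1}^n(S\mathbf 1)_i\,\hat\psi_i(t).\tag{2}
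$$
3. With independent standard normal $\xi_i$, put $\tilde B_n(t)=n^{-1/2}\sum_i\xi_i\tilde\psi_i(t)$. For component $l$, put $\tilde\sigma_l^2(t)=\mathbb P_n\tilde\psi_l(t)^2$.
4. Let $\tilde c$ be the conditional $1-\alpha$ quantile of $\sup_{t\in[t_1,t_2]}|\tilde B_{n,l}(t)|/\tilde\sigma_l(t)$. The band is $\tilde\beta_l(t)\pm\tilde c\,\tilde\sigma_l(t)/\sqrt n$, $t\in[t_1,t_2]$.

The same $n$ weights $S\mathbf 1$ serve all times and all coefficients. Computing $K$ requires only kernel evaluations, and the time integral is a finite sum when the covariates are piecewise constant. If $\hat\beta$ or $\hat\psi$ is undefined, we set $\tilde\beta=0$.

### 2.3 Asymptotic Properties

We assume that $f:\mathbb R\to(0,1)$ is three times continuously differentiable with $\dot f>0$. This covers the logit, probit and complementary log-log links. Fix $L<\infty$, which need not be known, and write TV for total variation. Let $\mathcal P$ be the set of laws that satisfy the following conditions.

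- **C1.** Model (1) holds with $\sup_t|\beta(t)|<L$.
- **C2.** The paths are càdlàg, and $|X_j(\tau)|+\mathrm{TV}(X_j)\le L$ for every member. The average number of jumps $V=\mathsf A[\mathrm{TV}(Y)]$ satisfies $EV^2<L$.
- **C3.** $\inf_t\operatorname{eigmin}E\,\mathsf A[X(t)X(t)^T]>1/L$.

These parallel the conditions of Zhou et al. (2022), except that the cluster size is unrestricted. Transition intensities need not exist.

Let $\mathcal Z$ be the closed linear span in $L^2(P)$ of the variables
$$
z_{t,a}=m_{t,a}-E\,\mathsf A\big[a(X(t))\,\dot f(\beta(t)^TX(t))X(t)^T\big]\,\psi(t).
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$, and define the positive operator $\mathcal Kg=\langle Z,E(Zg)\rangle_{\mathcal H}$ on $L^2(P)$. Componentwise, put
$$
\psi^*(t)=\Pi\psi(t),\qquad \psi^\lambda(t)=\lambda(\mathcal K+\lambda)^{-1}\psi(t).
$$
Let $\mathbb G_P^*$ and $\mathbb G_P^\lambda$ be centered Gaussian processes with the covariances of $\psi^*$ and $\psi^\lambda$. Write $d_{BL}$ for the bounded Lipschitz distance under the supremum norm.

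**Theorem 1.** *Let $\lambda=\lambda_n\to0$ with $n\lambda_n^3/\log n\to\infty$.*

*(a) Uniformly over $P\in\mathcal P$, the $d_{BL}$ distance between $\sqrt n(\tilde\beta-\beta_P)$ and $\mathbb G_P^{\lambda_n}$ tends to zero. The same holds, in probability, for the conditional law of $\tilde B_n$.*

*(b) For every $P\in\mathcal P$, $\sqrt n(\tilde\beta-\beta_P)$ converges weakly to $\mathbb G_P^*$.*

*(c) For every $\sigma_0>0$, the coverage of the band tends to $1-\alpha$ uniformly over those $P\in\mathcal P$ with $\operatorname{Var}\mathbb G^*_{P,l}(t)\ge\sigma_0^2$ on $[t_1,t_2]$.*

We keep this condition on $\lambda_n$ from now on; $\lambda_n=n^{-1/4}$ is one choice. To state optimality, consider losses of the form
$$
\ell(z)=\varrho\Big(\sup_{r\ge1}\Big|\int z^Td\alpha_r\Big|\Big).
$$
Here $\varrho\ge0$ is bounded, nondecreasing and Lipschitz, and the $\alpha_r$ are vector measures on $[0,\tau]$ of uniformly bounded variation. Examples are truncated powers of the supremum norm, of an integral norm, of the error at one time, and of the error in a time-averaged effect.

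Let $d_H$ be the Hellinger distance. For an estimator $T$ with càdlàg paths and a submodel $\mathcal Q$, put
$$
R_n(T;\mathcal Q,\delta)=\sup\big\{E_Q\,\ell(\sqrt n(T-\beta_Q)):Q\in\mathcal Q,\ d_H(Q,P)\le\delta\big\}.
$$
The next theorem is the main result.

**Theorem 2.** *For every $P\in\mathcal P$ and every such loss,*
$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_TR_n(T;\mathcal P,\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}R_n(\tilde\beta;\mathcal P,\delta)
=E\,\ell(\mathbb G_P^*).\tag{3}
$$
*If $V$ is bounded under $P$, then both $\inf_TR_n(T;\mathcal P,\delta_n)$ and $R_n(\tilde\beta;\mathcal P,\delta_n)$ converge to $E\ell(\mathbb G_P^*)$ whenever $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$.*

One might expect to gain from assuming that the members are independent Markov processes. Let $\mathcal P_M\subset\mathcal P$ consist of the laws with the following structure.

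- Member $j$ is recorded as a baseline covariate $X_j^0$ and a path $J_j$ on a fixed finite state space, in which death and censoring are absorbing.
- $W_j(t)$ indicates that $J_j(t)$ is not absorbed, $Y_j(t)=I\{J_j(t)=h\}$, and $X_j(t)=W_j(t)X_j^0$.
- Given $M$, the members are independent and identically distributed. Given $(M,X_j^0)$, the path $J_j$ is Markov.

The cluster size may still be informative in $\mathcal P_M$.

**Theorem 3.** *If $P\in\mathcal P_M$ and $M$ is bounded under $P$, then (3) holds with $\mathcal P_M$ in place of $\mathcal P$.*

Thus $\tilde\beta$, which assumes neither the Markov property nor independence, is locally minimax even among estimators that assume both.

## 3 Efficiency Studies

The calculations in this section are exact and use the logit link.

### 3.1 Dependence over Time

Let $M=1$ and $X(t)=W(t)X^0$, where the $p\ge1$ nonconstant components of $X^0$ have a joint density. Assume that
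$$
\iota(t,X^0)=P\{W(t)=1\mid X^0\}\,\dot f(\beta(t)^TX^0)>0.
$$
Let $C(s,t,X^0)$ be the conditional covariance of the residual $W\{Y-f(\beta^TX)\}$ at times $s$ and $t$. *If $EC(s,t,X^0)\ne0$ and $\iota(s,X^0)/\iota(t,X^0)$ is not almost surely constant, then $\hat\beta$ is inefficient at $s$ or at $t$.*

To see this, suppose that $\psi(t)\perp z_{s,a}$ for all $a$. Then
$$
C(s,t,X^0)X^0=\iota(s,X^0)BX^0\quad\text{almost surely},\qquad B=H(t)E\psi(t)\psi(s)^T.
$$
So $X^0$ is almost surely an eigenvector of $B$. Proper subspaces have probability zero, so $B$ is a multiple of the identity. Hence $C(s,t,X^0)$ is a nonzero constant multiple of $\iota(s,X^0)$. Efficiency at $s$ would also make it a multiple of $\iota(t,X^0)$, a contradiction.

### 3.2 Dependence within Clusters

Fix $t$ and let $W\equiv1$. Given a cluster effect $U$ and the size $M$, let the members be independent and identically distributed, with
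$$
P\{Y(t)=1\mid X,U,M\}=f(U+\gamma x_2),\qquad X=(1,x_1,x_2)^T,\quad\gamma\ne0.
$$
The law of $X$ does not depend on $(U,M)$, but $M$ may depend on $U$ in any way. Let $U$ have the bridge distribution of Wang and Louis (2003), as in the simulations of Zhou et al. (2022). Then the marginal model is logistic with $\beta_1(t)=0$.

Suppose that $x_1$ is not a function of $x_2$ and that $E(x_1\mid x_2)$ is not affine. *There are constants $c,C>0$, free of the law of $M$ given $U$, such that*
$$
\operatorname{Var}\psi_1(t)\ge c,\qquad \operatorname{Var}\psi_1^*(t)\le C\,E(1/M).\tag{4}
$$
The variance ratio is therefore at least of the order of the harmonic mean cluster size.

For the upper bound, take $a$ proportional to $x_1-E(x_1\mid x_2)$, scaled so that $E\{a\dot f(\beta^TX)X^T\}=(0,1,0)$. Then $m_{t,a}-\psi_1(t)\in\mathcal Z$, so $\psi_1^*(t)=\Pi m_{t,a}$. Given $(U,M)$, the variable $m_{t,a}$ is an average of $M$ independent, bounded and centered terms. This gives the bound.

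For the lower bound, write $\psi_1(t)=m_{t,a_0}$, where $a_0$ is affine with a nonzero coefficient on $x_1$. Then $d(x_2)=E(a_0\mid x_2)$ is not zero. The derivative of $E\{\psi_1(t)\mid U=v\}$ in $v$ is $E\{d(x_2)\dot f(v+\gamma x_2)\}$. This does not vanish identically, because the Fourier transform of $\dot f$ has no zeros. Since $U$ has full support, we may take $c=\operatorname{Var}E\{\psi_1(t)\mid U\}>0$.

### 3.3 The Cost of Allowing Informative Cluster Size

Suppose that the members are independent, identically distributed and independent of $M$, with $EM<\infty$. Let $\Sigma_1^*$ be the covariance function of $\mathbb G^*$ for a single member. The map $g\mapsto\mathsf A[g]$ multiplies inner products of centered functions by $E(1/M)$, so $\mathbb G_P^*$ has covariance $E(1/M)\Sigma_1^*$.

An analyst who knew this structure could pool all members and obtain $\Sigma_1^*/EM$ from Theorem 1. Allowing ICS thus costs the factor $E(M)E(1/M)$ relative to pooling. By Theorem 3, when the paths are Markov and $M$ is bounded, assuming independence and the Markov property recovers none of this loss.

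### 3.4 Failure of the Tangent Space Bound

Let $M=1$, $W\equiv1$ and $X=(1,x)^T$, with $x$ uniform on $\{-1,0,1\}$. Divide $[0,\tau]$ into three consecutive periods. Each patient occupies $h$ during exactly one period, chosen uniformly and independently of $x$. Then $\beta\equiv(-\log2,0)^T$.

Each $z_{t,a}$ is $Y(t)-1/3$ times a function of $x$ that is orthogonal to $1$ and $x$. Hence $\psi^*=\psi$, and the minimax variance of the slope is $\{(2/9)(2/3)\}^{-1}=27/4$.

Now let $P_\epsilon\in\mathcal P$ be any path through $P$ that is differentiable in quadratic mean. It puts mass $o(\epsilon^2)$ outside the nine atoms of $P$. Let $(a_k,b_k)$ be its coefficient at a fixed time in period $k$. By (A2) below, $(a_k,b_k)\to(-\log 2,0)$. Summing (1) over the three times gives
$$
\sum_{k=1}^3f(a_k+b_kx)=1+o(\epsilon^2),\qquad x=-1,0,1.
$$
The second difference in $x$ yields $\sum_k\ddot f(\zeta_k)b_k^2=o(\epsilon^2)$ for some $\zeta_k\to-\log2$. Since $\ddot f(-\log2)=2/27>0$, we get $b_k=o(\epsilon)$.

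The slope therefore has derivative zero along every smooth submodel, and its classical semiparametric bound is zero. By Theorem 2, the correct value is $27/4$ on Hellinger balls of any radius $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$.

## 4 Discussion

Theorem 2 gives the best first-order accuracy available in marginal regression on transient state occupation probabilities, and (2) attains it. Dependence over time and within clusters can be used without modeling either one and without giving up validity under ICS.

Three limits should be noted. First, the validity of the bands is uniform, but we do not claim that $\mathbb G_P^{\lambda_n}$ approaches $\mathbb G_P^*$ uniformly over the whole model. The gain with a given number of clusters, and the practical choice of $\lambda$, require numerical study. Second, the bound refers to the pointwise missing at random assumption. Stronger assumptions on censoring, or knowledge of a randomization scheme, add restrictions and may lower it. Third, the proof of Theorem 3 uses the freedom to have an informative cluster size.

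## Appendix: Asymptotic Theory Proofs

Until the proof of the lower bound, constants $C$ depend only on $L$, $f$ and $p$, and the symbols $O_P$ and $o_P$ are uniform over $\mathcal P$. We treat one component of $\psi$ at a time and put $r_n=(\log n/n)^{1/2}$. Outer expectations are used where needed.

### A.1 Preliminaries

Define a random measure on $(0,\tau]$ by
$$
\nu^O(s,t]=\mathsf A\big[\mathrm{TV}(X;[s,t])+\mathrm{TV}(Y;[s,t])\big],
$$
and let $\nu_P=E\nu^O$. The mass of $\nu_P$ is at most $C$. Condition C2 implies $|X_j(t)|\le L$. For $|b|,|b'|\le L+1$, C2 and C3 give
$$
|u(t,b)-u(s,b)|\le C\nu^O(s,t],\qquad (b-b')^TE\{u(t,b')-u(t,b)\}\ge|b-b'|^2/C.\tag{A1}
$$
Since $Eu(t,\beta(t))=0$, it follows that, for $P,Q\in\mathcal P$,
$$
|\beta(t)-\beta(s)|\le C\nu_P(s,t],\qquad\sup_t|\beta_Q(t)-\beta_P(t)|\le C\,d_H(P,Q).\tag{A2}
$$

Call a process *tame* if its norm is at most $C$ and its increment over $(s,t]$ has norm at most $C(\nu^O+\nu_P)(s,t]$. Since $\phi$ is Lipschitz, (A2) shows that $u$, $e$ and their first derivatives, evaluated at $\beta(t)$, are tame. So are $\mathsf A[X(t)X(t)^T]$, $\psi(t)$, $Z(t)$ and the $\mathcal H$-valued process $\psi(t)Z$. In particular,
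$$
E|\psi(t)-\psi(s)|^2\le C\nu_P(s,t].\tag{A3}
$$

A *$\delta$-grid* for a finite measure $\nu$ is a set $0=t_0<\dots<t_J=\tau$ whose open cells $(t_k,t_{k+1})$ have mass at most $\delta$. Taking $t_{k+1}=\inf\{t:\nu(t_k,t]>\delta\}\wedge\tau$ gives such a grid with $J\le1+\nu(0,\tau]/\delta$. Write $[t]$ for the last grid point not exceeding $t$.

**Lemma 1.** *If $g$ is tame with values in a separable Hilbert space, then $\sup_t\|(\mathbb P_n-P)g(t)\|=O_P(r_n)$.*

*Proof.* A sum of $n$ independent centered vectors of norm at most $c$ exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2nc^2)\}$ (Pinelis, 1994, Theorem 3.5). Apply this at the $O(n)$ points of a $1/n$-grid for $\nu_P$. On cell $k$,
$$
\|g(t)-g(t_k)\|\le\omega_k:=C\min\{1,(\nu^O+\nu_P)(t_k,t_{k+1})\},
$$
and $E\omega_k\le C/n$. The same inequality gives $\max_k\mathbb P_n\omega_k=O_P(r_n)$. ∎

**Lemma 2.** *Let $U$ be right-continuous with $E|U(t)-U(s)|^4\le C\nu(s,t]^2$. For any $\delta$-grid for $\nu$ with $J$ cells, $E\sup_t|U(t)-U([t])|^4\le CJ\delta^2$.*

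*Proof.* Under the semimetric $\nu(s,t]^{1/2}$, the $x$-packing number of $[t_k,t_{k+1})$ is at most $1+\delta/x^2$. Chaining in $L^4$ (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the $L^4$ norm of the oscillation on this interval by
$$
C\int_0^{\sqrt\delta}(1+\delta/x^2)^{1/4}dx\le C\sqrt\delta .
$$
Sum the fourth powers over the cells. ∎

The operators $\Pi$ and $\lambda(\mathcal K+\lambda)^{-1}$ are contractions. By (A3), $\mathbb G_P^*$ and $\mathbb G_P^\lambda$ satisfy the moment condition of Lemma 2 with $\nu=\nu_P$. By Kolmogorov's criterion, they have versions that are uniformly continuous functions of $\nu_P(0,t]$. These versions are tight and càdlàg.

**Lemma 3.** *The null space of $\mathcal K$ is $\mathcal Z^\perp$. The covariance of $\mathbb G_P^\lambda$ is nondecreasing in $\lambda$ in the positive semidefinite order, and $d_{BL}(\mathbb G_P^\lambda,\mathbb G_P^*)\to0$ as $\lambda\downarrow0$.*

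*Proof.* We have $\mathcal Kg=0$ exactly when $E\{gZ(t)\}=0$ for $\pi$-almost every $t$. By right-continuity and $\pi\{\tau\}>0$, the equality then holds for every $t$.

Now $E\{gZ(t)\}$ is the integral of $\phi$ against the finite signed measure $a\mapsto E(gz_{t,a})$. The Gaussian kernel has a positive Fourier transform, so this integral vanishes exactly when the measure does. This proves the first claim.

By the spectral theorem, $\lambda^2(\mathcal K+\lambda)^{-2}$ is nondecreasing in $\lambda$, and $\lambda(\mathcal K+\lambda)^{-1}\to\Pi$ strongly. This gives the monotonicity and finite-dimensional convergence. Lemma 2 gives convergence in $d_{BL}$. ∎

### A.2 Proof of Theorem 1

*Step 1: linearization.* By Lemma 1, $\sup_t|\mathbb P_nu(t,\beta(t))|=O_P(r_n)$. Also, with probability tending to one, the second inequality of (A1) holds for $\mathbb P_n$ with a larger constant. Since $\mathbb P_nu(t,\cdot)$ is the gradient of a concave function, it then has a unique zero, within $O_P(r_n)$ of $\beta(t)$.

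Taylor expansion, Lemma 1 and $\mathbb P_n\hat\psi=0$ give, uniformly in $t$ and $i$,
$$
\hat\beta-\beta=\mathbb P_n\psi+O_P(r_n^2),\qquad
\mathbb P_n\hat Z(t)=\mathbb P_ne(t,\hat\beta(t))=\mathbb P_nZ(t)+O_P(r_n^2),
$$
$$
|\hat\psi_i(t)-\psi_i(t)|+\|\hat Z_i(t)-Z_i(t)\|=O_P(r_n).
$$
Put
$$
\Sigma=E(Z\otimes Z),\qquad c(t)=E\{\psi(t)Z\},\qquad\theta(t)=(\Sigma+\lambda)^{-1}c(t).
$$
Define $\hat\Sigma,\hat c,\hat\theta$ in the same way from $\mathbb P_n,\hat Z,\hat\psi$. The usual ridge identities read
$$
\psi^\lambda(t)=\psi(t)-\langle\theta(t),Z\rangle,\qquad\tilde\psi_i(t)=\hat\psi_i(t)-\langle\hat\theta(t),\hat Z_i\rangle.
$$
The vector $\theta(t)$ minimizes $E(\psi(t)-\langle\theta,Z\rangle)^2+\lambda\|\theta\|^2$ and is linear in $\psi(t)$. Therefore
$$
\|\theta(t)\|^2\le C/\lambda,\qquad\|\theta(t)-\theta(s)\|^2\le C\nu_P(s,t]/\lambda.\tag{A4}
$$
By Lemma 1, both $\|\hat\Sigma-\Sigma\|$ and $\sup_t\|\hat c(t)-c(t)\|$ are $O_P(r_n)$. The identity
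$$
\hat\theta-\theta=(\hat\Sigma+\lambda)^{-1}\{\hat c-c-(\hat\Sigma-\Sigma)\theta\}
$$
then gives $\sup_t\|\hat\theta(t)-\theta(t)\|=O_P(r_n\lambda^{-3/2})=o_P(1)$.

By (1), $EZ=0$, so $\|\sqrt n\,\mathbb P_nZ\|=O_P(1)$. Also $\sqrt n\,r_n^2\lambda^{-1/2}\to0$. Since $\tilde\beta=\hat\beta-\langle\hat\theta,\mathbb P_n\hat Z\rangle$, we obtain
$$
\sup_t\big|\sqrt n(\tilde\beta-\beta)(t)-\sqrt n\,\mathbb P_n\psi^\lambda(t)\big|=o_P(1),\qquad\sup_{i,t}|\tilde\psi_i(t)-\psi_i^\lambda(t)|=o_P(1).\tag{A5}
$$

*Step 2: Gaussian approximation.* Fix a small $\delta$ and a $\delta$-grid for $\nu_P$ with $J\le C/\delta$. The functions $\psi(t)-\psi([t])$ are bounded and have $L^2$ norm at most $C\sqrt\delta$. For $x\le\sqrt\delta$, refining the grid and using the envelopes $\omega_k$ of Lemma 1 covers them by $C/x^2$ brackets of $L^2$ size $x$. The bracketing inequality (van der Vaart and Wellner, 1996, Lemma 3.4.2) gives
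$$
\limsup_n\sup_{P\in\mathcal P}E\sup_t\big|\sqrt n\,\mathbb P_n\{\psi(t)-\psi([t])\}\big|\le C\{\delta\log(1/\delta)\}^{1/2}.
$$

Next put $U(t)=\sqrt n\,\mathbb P_n\langle\theta(t),Z\rangle$. Since $\mathcal K(\mathcal K+\lambda)^{-1}$ is a contraction, the summands of $U(t)-U(s)$ have variance at most $C\nu_P(s,t]$. By (A4), their squares are at most $C\nu_P(s,t]/\lambda$. Hence
$$
E|U(t)-U(s)|^4\le C\{1+(n\lambda)^{-1}\}\nu_P(s,t]^2,
$$
and Lemma 2 applies. Thus both $\sqrt n\,\mathbb P_n\psi^\lambda$ and $\mathbb G_P^\lambda$ are close to their grid versions for small $\delta$, uniformly in $P$.

On the grid, the summands have bounded dimension and bounded covariance, and they are bounded by $C\lambda^{-1/2}=o(\sqrt n)$. Given any sequence of laws in $\mathcal P$, apply the Lindeberg theorem along subsequences on which the covariance converges. Letting $\delta\downarrow0$ and using (A5) proves the first part of (a). Lemma 3 then gives (b).

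*Step 3: bootstrap.* Put $\hat\nu=\mathbb P_n\nu^O$. The matrix $S$ is a contraction, and the argument for (A3) applies to the empirical law. So, with probability tending to one,
$$
\mathbb P_n\{\tilde\psi(t)-\tilde\psi(s)\}^2\le\mathbb P_n\{\hat\psi(t)-\hat\psi(s)\}^2\le C\hat\nu(s,t]\quad\text{for all }s<t.\tag{A6}
$$
By Chebyshev's inequality, the grid of Step 2 is a $2\delta$-grid for $\hat\nu$ with probability tending to one. Lemma 2 therefore controls the conditional oscillation of the Gaussian process $\tilde B_n$.

On the grid, the conditional covariance of $\tilde B_n$ differs from that of $\mathbb G_P^\lambda$ by $o_P(1)$. This follows from (A5) and the bound $\operatorname{Var}\mathbb P_n\{\psi^\lambda(s)\psi^\lambda(t)\}\le C/(n\lambda)$. Part (a) is proved.

*Step 4: bands.* Let $\sigma_\lambda^2(t)=E\psi^\lambda(t)^2$. By Lemma 3, it is at least $\sigma_0^2$ on $[t_1,t_2]$. Step 3, (A3) and (A6) give $\sup_t|\tilde\sigma(t)-\sigma_\lambda(t)|=o_P(1)$. By (a), the studentized supremum and its bootstrap version are therefore both within $o_P(1)$, in $d_{BL}$, of
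$$
F=\sup_{t\in[t_1,t_2]}|\mathbb G_P^\lambda(t)|/\sigma_\lambda(t).
$$
For the absolute supremum of a centered unit-variance Gaussian process, $P(|F-x|\le\epsilon)\le4\epsilon(1+EF)$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1). Lemma 2 gives $EF\le C/\sigma_0$. The two approximations thus hold in Kolmogorov distance, and (c) follows. ∎

### A.3 Proof of Theorem 2

We use the inequality of Anderson (1955): shifting a centered Gaussian vector, or enlarging its covariance, cannot increase the probability of a closed symmetric convex set.

**Upper bound.** Let $Q_n\in\mathcal P$ with $d_H(Q_n,P)\to0$, and fix $\lambda>0$. By Theorem 1(a), Lemma 3 and Anderson's inequality,
$$
E_{Q_n}\ell(\sqrt n(\tilde\beta-\beta_{Q_n}))=E\ell(\mathbb G_{Q_n}^{\lambda_n})+o(1)\le E\ell(\mathbb G_{Q_n}^{\lambda})+o(1).
$$
By (A2), the functions $\psi$ and $Z$ formed under $Q_n$ converge to those formed under $P$, uniformly in $t$ and $O$. For fixed $\lambda$, so do $\theta(t)$ and the covariance of $\psi^\lambda$. Lemma 2, with a grid for $\nu_P+\nu_{Q_n}$, then gives $E\ell(\mathbb G_{Q_n}^\lambda)\to E\ell(\mathbb G_P^\lambda)$.

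Letting $\lambda\downarrow0$ bounds the limiting risk by $E\ell(\mathbb G_P^*)$. Since the sequence $Q_n$ was arbitrary, both upper bounds in the theorem follow.

**Lower bound.** Fix $k$ and $\gamma_0>0$. Put $s^{(r)}=\Pi\int\psi^Td\alpha_r$ for $r\le k$, and let $\Omega$ be their covariance matrix. It is also the covariance of $(\int\mathbb G_P^{*T}d\alpha_r)_{r\le k}$. By monotone convergence, it suffices to prove the lower bound
$$
E\varrho(|\Delta|_\infty)-\gamma_0,\qquad\Delta\sim N(0,\Omega).\tag{A7}
$$

*Step 1: tilted laws.* Put $\epsilon=n^{-1/2}$. For $c\in\mathbb R^k$, let
$$
s_c=\sum_rc_rs^{(r)},\qquad g_c(t)=E\{s_c\psi(t)\},\qquad b_c=\beta+\epsilon g_c .
$$
Then $\int g_c^Td\alpha_r=(\Omega c)_r$. Since $\psi$ is tame and $V\in L^2(P)$, the function $g_c$ is càdlàg and of bounded variation. The orthogonality $s_c\perp\mathcal Z$ means that
$$
E(s_cm_{t,a})=E\,\mathsf A\big[Wa(X)\dot f(\beta^TX)\,g_c^TX\big](t)\quad\text{for all }t,a.\tag{A8}
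$$
The variable $s_c$ lies in the closed span of the $m_{t,a}$. We choose centered $s_{n,c}\to s_c$ in $L^2(P)$ in one of two ways.

- (i) For (3), let $s_{n,c}$ be a finite sum of variables $m_{t,a}$, indexed slowly enough that $|s_{n,c}|\le n^{1/8}$.
- (ii) For the statement with bounded $V$, let $s_{n,c}$ be $s_cI\{|s_c|\le\sqrt n\}$ minus its mean.

Let $Q_{n,c}$ have $P$-density
$$
w_c=\exp(\epsilon s_{n,c})/E\exp(\epsilon s_{n,c}).
$$
These laws need not belong to $\mathcal P$. Since $|\epsilon s_{n,c}|\le2$, the densities are bounded, and
$$
|w_c-1-\epsilon s_c|\le\epsilon|s_{n,c}-s_c|+C\epsilon^2(1+s_{n,c}^2).\tag{A9}
$$
The variables $s_{n,c}^2$ are uniformly integrable, so under $P$,
$$
\sum_i\log w_c(O_i)=\sqrt n\,\mathbb P_ns_c-\tfrac12c^T\Omega c+o_P(1).
$$
The likelihood ratios thus converge to those for one observation from $N(\Omega c,\Omega)$.

In this limit experiment, estimate $\Omega c$ with loss $\varrho(|\cdot|_\infty)$. By Anderson's inequality, the Bayes risk under the prior $N(0,\sigma^2I)$ tends to $E\varrho(|\Delta|_\infty)$ as $\sigma\to\infty$. The risk functions of all estimators are bounded and uniformly Lipschitz in $c$. Hence some prior $(\varpi_c)$ on a finite set $\mathcal I$ has Bayes risk at least (A7).

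With likelihood ratios $L_c$, the Bayes risk is the expectation of
$$
\inf_y\sum_{c\in\mathcal I}\varpi_cL_c\,\varrho(|y-\Omega c|_\infty).
$$
This is a nonnegative continuous function of $(L_c)$. Fatou's lemma therefore gives
$$
\liminf_n\inf_{T'}\max_{c\in\mathcal I}E_{Q_{n,c}}\varrho(|T'-\Omega c|_\infty)\ge E\varrho(|\Delta|_\infty)-\gamma_0,\tag{A10}
$$
where $T'$ may be randomized. From now on, constants may depend on $P$ and $\mathcal I$, and $n$ is large.

*Step 2: the violation of the model.* For each member of a cluster drawn from $P$, put $\mu_\circ=f(\beta^TX)$ and $\mu_c=f(b_c^TX)$. Define the function of time
$$
q_c=(w_c-1-\epsilon s_c)(Y-\mu_c)-\epsilon s_c(\mu_c-\mu_\circ)-\{\mu_c-\mu_\circ-\epsilon\dot f(\beta^TX)g_c^TX\}.
$$
By (1) and (A8),
$$
E_{Q_{n,c}}\mathsf A[Wa(X)(Y-\mu_c)](t)=E\,\mathsf A[Wa(X)q_c](t)\quad\text{for all }t,a.\tag{A11}
$$
The norm $\|q\|_v=\sup|q|+\mathrm{TV}(q)$ is submultiplicative. Since $f$ is three times continuously differentiable, Taylor's formula with integral remainder gives
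$$
\|\mu_\circ\|_v\le C,\qquad\|\mu_c-\mu_\circ\|_v\le C\epsilon,\qquad\|\mu_c-\mu_\circ-\epsilon\dot f(\beta^TX)g_c^TX\|_v\le C\epsilon^2.
$$
Therefore
$$
\rho_n:=\sum_{c\in\mathcal I}E\,\mathsf A[\|q_c\|_v]\le C\sum_{c\in\mathcal I}E\{|w_c-1-\epsilon s_c|(1+V)\}+C\epsilon^2.
$$
In case (i), (A9) and the Cauchy–Schwarz inequality give $\rho_n=o(n^{-1/2})$. We then put $k_n=\sqrt n$. In case (ii), $E|s_{n,c}-s_c|\le2\epsilon Es_c^2$, so $\rho_n=O(1/n)$. We then put $k_n=\sqrt n\,\delta_n$. In both cases,
$$
k_n\to\infty,\qquad k_n\le\sqrt n,\qquad k_n\rho_n\to0,\qquad n\rho_n/k_n\to0.\tag{A12}
$$

*Step 3: auxiliary patients.* Fix a member. Add a point $\infty$ after $\tau$, at which each $q_c$ jumps to zero while $\mu_\circ$ and $\mu_c$ do not jump. Stieltjes measures below are on $(0,\tau]\cup\{\infty\}$. Choose a constant $\gamma>0$ such that all $\mu_\circ$ and $\mu_c$ lie in $[4\gamma,1-4\gamma]$. Define
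$$
v(t)=\mathrm{TV}(\mu_\circ;[0,t])+\epsilon^{-1}\sum_{c\in\mathcal I}\mathrm{TV}(\mu_c-\mu_\circ;[0,t]),\qquad
D(t)=\sum_{c\in\mathcal I}|dq_c|(t,\infty],
$$
$$
N(t)=k_nD(t)\exp\{(v(\tau)-v(t))/\gamma\}.
$$
Then $v(\tau)\le C$, the function $N$ is nonincreasing, and $N(\infty)=0$. The product rule, with $e^x-1\ge x$ at jumps, gives
$$
|dN|\ \ge\ k_n\sum_{c\in\mathcal I}|dq_c|+\gamma^{-1}N\,dv.\tag{A13}
$$
In particular $dq_c$ and $N\,d\mu_c$ are absolutely continuous with respect to $|dN|$. We can therefore define
$$
p_c(t)=\frac{d(\mu_cN-q_c)}{dN}(t)=\mu_c(t-)+\frac{N\,d\mu_c}{dN}(t)-\frac{dq_c}{dN}(t).
$$
Define $p_\circ$ in the same way, with $\mu_\circ$ in place of $\mu_c$ and zero in place of $q_c$.

We have $|d\mu_\circ|\le dv$, $|d\mu_c|\le dv$ and $|d(\mu_c-\mu_\circ)|\le\epsilon\,dv$. Hence (A13) implies that, $|dN|$-almost everywhere,
$$
p_c,\,p_\circ\in[2\gamma,1-2\gamma],\qquad|p_c-p_\circ|\le C\epsilon+1/k_n\le C/k_n.\tag{A14}
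$$

Now construct a finite measure $\Lambda_c$ on patient records as follows.

1. Draw a cluster from $P$, and draw one of its members $j$ uniformly.
2. Draw an exit time $\zeta$ from the finite measure $|dN|$ of that member.
3. Draw $y\in\{0,1\}$ with success probability $p_c(\zeta)$.
4. Record $X(t)=X_j(t)I(t<\zeta)$, $W(t)=W_j(t)I(t<\zeta)$ and $Y(t)=yW(t)$.

If other states are recorded, a patient with $y=0$ stays in a fixed transient state other than $h$ until exit. Define $\Lambda_\circ$ in the same way from $p_\circ$. All these measures have the same mass,
$$
\eta_n=E\,\mathsf A[N(0)]\le Ck_n\rho_n .
$$
For a given member, the event $\{\zeta>t\}$ has mass $N(t)$, and the event $\{\zeta>t,\ y=1\}$ has mass $\mu_c(t)N(t)-q_c(t)$. Therefore
$$
\int\big[Wa(X)\{Y-f(b_c^TX)\}\big](t)\,d\Lambda_c=-E\,\mathsf A[Wa(X)q_c](t).\tag{A15}
$$

*Step 4: return to the model.* Fix an integer $m^*\ge1$. Let $\bar\Lambda_c$ be the law of a cluster of $m^*$ independent patients drawn from $\Lambda_c/\eta_n$, and define $\bar\Lambda_\circ$ likewise. Put
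$$
P_{n,c}=\frac{Q_{n,c}+\eta_n\bar\Lambda_c}{1+\eta_n},\qquad P'_{n,c}=\frac{Q_{n,c}+\eta_n\bar\Lambda_\circ}{1+\eta_n},
$$
omitting the added terms if $\eta_n=0$. By (A11) and (A15), $P_{n,c}$ satisfies (1) exactly, with coefficient $b_c$.

Stopping a path does not increase $|X(\tau)|+\mathrm{TV}(X)$, and auxiliary patients have $\mathrm{TV}(Y)\le L$. The strict inequalities in C1–C3 persist, because $b_c\to\beta$ uniformly, $\eta_n\to0$, and the bounded densities $w_c$ tend to one in probability. Thus $P_{n,c}\in\mathcal P$. Moreover,
$$
d_H^2(P_{n,c},P)\le C(\eta_n+1/n).
$$
This tends to zero in case (i), and it is $o(\delta_n^2)$ in case (ii).

Squared Hellinger distance is convex and is subadditive over products. By (A14) and (A12),
$$
n\,d_H^2(P_{n,c},P'_{n,c})\le Cm^*n\eta_n/k_n^2\le Cm^*n\rho_n/k_n\to0.
$$
So the risk of any estimator under a bounded loss changes by $o(1)$, uniformly over estimators, when $P_{n,c}$ is replaced by $P'_{n,c}$.

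Finally, a sample from $P'_{n,c}$ can be generated from a sample from $Q_{n,c}$ without knowing $c$. One replaces each cluster, with probability $\eta_n/(1+\eta_n)$, by a draw from $\bar\Lambda_\circ$. Apply any estimator $T$ to the resulting sample, and put
$$
T'_r=\sqrt n\int(T-\beta)^Td\alpha_r,\qquad r\le k.
$$
Then $\ell(\sqrt n(T-b_c))\ge\varrho(|T'-\Omega c|_\infty)$. Inequality (A10) now yields the lower bound (A7). ∎

### A.4 Proof of Theorem 3

The upper bound follows from $\mathcal P_M\subset\mathcal P$. For the lower bound, use case (i) above and choose $m^*$ with $P(M=m^*)=0$. It suffices to show that $P_{n,c}\in\mathcal P_M$.

Given $M=m\ne m^*$, the law $P_{n,c}$ agrees with $Q_{n,c}$. Since $s_{n,c}$ is a finite sum of variables $m_{t,a}$, the conditional density with respect to $P$ is proportional to
$$
\prod_{j=1}^m\prod_r\exp\{\epsilon\,\chi_r(X_j^0,J_j(t_r))/m\},
$$
for finitely many times $t_r$ and bounded functions $\chi_r$. The members therefore remain independent and identically distributed. For every $t$, the factor of each member is a function of the path up to $t$ times a function of the path after $t$. Such a factor preserves the conditional independence of past and future given $(X_j^0,J_j(t))$, so the paths remain Markov.

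Given $M=m^*$, the members are independent auxiliary patients. Each stays in its initial state until it moves to a fixed absorbing state. If the present state is transient, it determines the past. If it is absorbing, it determines the future. These paths are therefore Markov as well. ∎
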